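# Provably Accurate Linear Classification Requires High Degree in the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity function classifies a point by a weighted average of training labels. Bellet, Habrard and Sebban observed that once the similarity is learned, it is enough to average over all training points. We ask how much processing of the labels this conceals. We consider every learner whose prediction is the sign of a polynomial of degree $r$ in the training labels, with coefficients that depend arbitrarily on the training and test inputs. We prove that learning noiseless halfspaces in $\mathbb R^d$ to error $\epsilon$ from $\mathrm{poly}(d,1/\epsilon)$ examples requires $r=d^{\Omega(1)}$, while $r=d$ suffices. For every fixed $r$, there are large-margin problems that need exponentially many examples, although a support vector machine needs polynomially many. These bounds are unconditional, concern the classification error itself, and hold under a known input distribution. A second lower bound covers classifiers that combine the averages of many similarities through polynomial comparisons.

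## 1. Introduction

Similarity learning aims to move the difficulty of a classification problem into the similarity, so that the final classifier can be simple. The algorithm SLLC of Bellet et al. (2012) is a striking instance. It learns a bilinear similarity that is good in the sense of Balcan et al. (2008). That theory lets a task-dependent set of "reasonable" points vote, but in the experiments of Bellet et al. all training points could vote without significant loss. The final classifier often used a single landmark.

Can a rich enough representation make the learning step simple too? One might hope that, with the right features and enough unlabeled data, a few averages and products of labels would replace margin optimization. Many methods work this way, including nearest neighbors, kernel least squares, similarities learned by alignment, and attention layers.

We show that this is impossible, even for linearly separable data. We give the learner unlimited access to the inputs and count only the degree of its prediction in the labels. Our results are as follows.

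1. The least label degree that allows halfspaces in $\mathbb R^d$ to be learned from polynomially many examples is $d^{\Theta(1)}$ (Proposition 1 and Corollary 1).
2. Every fixed label degree is exponentially weaker than a support vector machine (SVM), on problems with inverse-polynomial margin and accuracy (Theorem 1).
3. Combining the averages of many fixed similarities also requires high degree, even when comparisons are allowed (Theorem 2).

The main difficulty is that a polynomial can have the correct sign while being extremely close to zero, so correlation bounds say little about its error. We instead turn a successful learner into a low-degree procedure that reveals a parity of hidden bits. A dimension count then shows that no such procedure exists.

Section 2 reviews earlier work. Section 3 defines label degree and constructs the hard problems. Section 4 proves the main theorem, and Section 5 treats combinations of averages.

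## 2. Notations and Related Work

Labels are denoted by $\ell\in\{-1,1\}$, and $\operatorname{sign}(0)=1$. We write $[B]=\{1,\dots,B\}$. Given a map $\phi$ into the unit sphere, a target $f$ has *margin* $\gamma$ if some vector $\mathbf a$ of norm at most 1 satisfies $f(\mathbf x)\langle\mathbf a,\phi(\mathbf x)\rangle\ge\gamma$ for all $\mathbf x$.

### 2.1. Learning with Good Similarity Functions

**Definition 1 (Balcan et al., 2008).** A similarity $K$ with values in $[-1,1]$ is *$(\epsilon,\gamma,\tau)$-good in hinge loss* if there is a possibly random set $R$ of mass at least $\tau$ such that
$$g(\mathbf x)=\mathbb E[\ell'K(\mathbf x,\mathbf x')\mid \mathbf x'\in R]\quad\text{satisfies}\quad \mathbb E\,[1-\ell g(\mathbf x)/\gamma]_+\le\epsilon .$$

The case $\tau=1$ is plain averaging. Balcan & Blum (2006) showed that plain averaging can fail for a particular large-margin kernel. This leaves open whether a better similarity would repair it.

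SLLC minimizes the empirical version of this loss over $K_{\mathbf A}(\mathbf x,\mathbf x')=\mathbf x^T\mathbf A\mathbf x'$, with a Frobenius penalty. Guo & Ying (2014) related such objectives to the error of a linear SVM. For the Frobenius penalty the relation is elementary. Let $\boldsymbol\mu\ne0$ be the mean of $\ell'\mathbf x'$ over $R$. The loss depends only on $\mathbf a=\mathbf A\boldsymbol\mu$, and the matrix of least norm with this property is $\mathbf a\boldsymbol\mu^T/\|\boldsymbol\mu\|^2$. Hence $\mathbf a$ solves an SVM problem and the learned similarity has rank one, which is why one landmark suffices. Our question is whether this hidden SVM can be replaced by something algebraically simple.

### 2.2. Lower Bounds for Restricted Learners

Dimension arguments exhibit classes that no small feature space represents (Ben-David et al., 2002; Kamath et al., 2020; Hsu, 2025). They do not apply here, since our targets are halfspaces in a known small feature space. Daniely et al. (2014) prove limits of kernel methods for margin halfspaces, but their constructions require label noise. Lower bounds for estimators linear in the responses are classical for squared loss; see Hayakawa & Suzuki (2020). Letey et al. (2026) determine what a particular linear attention block extracts from a nonlinear target.

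The low-degree method of high-dimensional statistics bounds the advantage of polynomials in the whole data set (see Brennan et al., 2021). Diakonikolas et al. (2025) obtain testing lower bounds for signs of such polynomials. Both restrict the dependence on the inputs, and both address problems believed to be computationally hard. We leave the dependence on the inputs unrestricted, and our problems are computationally easy.

Our proofs use the designs of Nisan & Wigderson (1994), the sensitivity argument of Nisan & Szegedy (1994), the dimension argument of Aspnes et al. (1994), and the symmetrization and sign alternation of Minsky & Papert (1969). The main new step is Lemma 4.

## 3. Learning with Polynomials in the Labels

### 3.1. Formulation

**Definition 2.** A learner has *label degree at most $r$* if the following holds for every choice of training inputs $\mathbf x_1,\dots,\mathbf x_n$, test input $\mathbf x$ and internal randomness. There is a real polynomial $F$ of degree at most $r$ such that the prediction is $\operatorname{sign}F(\ell_1,\dots,\ell_n)$ for every labeling that can occur.

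There is no restriction on the size or precision of the coefficients, or on the cost of computing them. They may depend on the input distribution and on the class of targets. Thus each example below may use any representation, including one learned from unlabeled data or from independent tasks.

- Nearest-neighbor voting, kernel ridge regression and plain averaging have degree 1, provided that the metric, kernel and hyperparameters are chosen without the training labels.
- If the entries of a learned matrix $\mathbf A$ have degree $a$ in the labels, averaging with $K_{\mathbf A}$ has degree at most $a+1$. The alignment solution $\mathbf A=\boldsymbol\mu\boldsymbol\mu^T$ gives degree 3.
- One softmax attention layer with $H$ heads and an affine readout has degree at most $H$, whatever the embedding of the tokens $(\mathbf x_i,\ell_i)$. Each head is a ratio of affine functions of the labels, and the positive denominators can be cleared.
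- A stack of $L$ linear attention layers with an affine readout, without normalization or other nonlinearities, has degree at most $3^L$.

Degree $d$ always suffices, by a known fact about VC classes (Smolensky, 1997).

**Proposition 1.** *Homogeneous halfspaces in $\mathbb R^d$ can be learned with label degree $d$ and expected error at most $d/(n+1)$, under every input distribution.*

**Proof.** The one-inclusion learner has this error on any class of VC dimension $d$ (Haussler et al., 1994). Fix the inputs and write its prediction as a multilinear polynomial in the labels. On any set $I$ of $d+1$ training points, some sign pattern $\sigma$ cannot occur. So $\prod_{i\in I}(1+\sigma_i\ell_i)=0$ on all possible labelings, which expresses $\prod_{i\in I}\ell_i$ in lower degree. Repeating removes all monomials of degree above $d$. □

### 3.2. A Family of Linearly Separable Problems

Fix integers $h$ and $w$, and put $k=hw$ and $B=4k^2$. Inputs are **uniform on $[B]^k$**. Their $k$ attributes are divided into $h$ groups of size $w$.

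A *table* $v$ assigns a bit $v_a(c)$ to each attribute $a\in[k]$ and value $c\in[B]$. An input $\mathbf x$ reads the $k$ bits $v_a(x_a)$. For $\mathbf y\in\{0,1\}^k$, let $s(\mathbf y)$ be the vector of its $h$ group sums. The *cell* of $\mathbf x$ is
$$s_v(\mathbf x)=s\big(v_1(x_1),\dots,v_k(x_k)\big)\in J:=\{0,\dots,w\}^h .$$
For $S\subseteq J$, the target $f_{v,S}$ labels $\mathbf x$ positively exactly when $s_v(\mathbf x)\in S$.

Let $\phi(\mathbf x)\in\mathbb R^{kB}$ be the one-hot encoding of $\mathbf x$, divided by $\sqrt k$. Its tensor power $\phi^{\otimes\nu}$ is the feature map of the polynomial kernel of degree $\nu$.

**Lemma 1.** *Let $E$ be a polynomial of degree at most $\nu$ that vanishes on $S$ and is at least 1 on $J\setminus S$. Let $C$ be the sum of the absolute values of its coefficients. Then $f_{v,S}$ has margin $(1+2C)^{-1}(k\sqrt B)^{-\nu}$ for $\phi^{\otimes\nu}$.*

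**Proof.** Each coordinate of $s_v$, and also the constant 1, is a linear form in $\phi$ of norm at most $k\sqrt B$. So $1-2E(s_v)$ is a linear form in $\phi^{\otimes\nu}$ of norm at most $(1+2C)(k\sqrt B)^\nu$. Its product with $f_{v,S}$ is at least 1. □

Call $S\subseteq J$ *admissible* if its elements, reduced modulo 2, are distinct and linearly independent in $\mathbb F_2^h$. Subsets of admissible sets are admissible. For $w\ge2$ there are at most $(|J|+1)^h\le(2w)^{h^2}$ admissible sets.

**Lemma 2.** *If $S$ is admissible, then $f_{v,S}$ has margin $k^{-O(h)}$ for $\phi^{\otimes4}$.*

**Proof.** Append standard basis vectors to the elements of $S$ to obtain the columns of an integer $h\times h$ matrix $\mathbf U$ with odd determinant. Put $\lambda=\mathbf U^{-1}s$. Then $s\in S$ if and only if
$$\lambda_i^2=\lambda_i\ \text{ for all }i,\qquad \sum_{i\le|S|}\lambda_i=1,\qquad\sum_{i>|S|}\lambda_i=0 .$$
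After multiplication by $(\det\mathbf U)^2$, these are equations of degree at most 2 in $s$, with integer coefficients of size $k^{O(h)}$. Apply Lemma 1 to the sum of the squared residuals. □

## 4. Theoretical Analysis

Fix a test point and vary only the table bits that it reads. Each training label depends on few of these bits, so the learner's score has low degree in them. We show that the scores of a successful learner, taken over all admissible $S$, reveal a parity of these bits. We first prove that this cannot happen too often.

### 4.1. Polynomials and Parities

We use two classical inequalities for a real univariate polynomial $g$ of degree at most $r$ (see Rivlin, 1974):
$$|g'(0)|\le2r^2\max_{[0,1]}|g|,\qquad |g(1)|\le6^r\max_{[0,1/2]}|g|.\tag{1}$$
The first is Markov's inequality. The second is Chebyshev's growth bound, with $T_r(3)\le 6^r$.

For $\xi\in\mathbb F_2^h$, let $\chi_\xi(\mathbf y)=(-1)^{\langle\xi,s(\mathbf y)\rangle}$. The next lemma adapts the argument of Aspnes et al. (1994) to several groups.

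**Lemma 3.** *Let $w\ge100$ and $Q=\sum_{\xi\ne0}\chi_\xi Q_\xi$, where each $Q_\xi$ is a polynomial on $\{0,1\}^k$ of degree at most $D\le\sqrt w/10$. Then $Q\le0$ on at least a $3^{-h}$ fraction of $\{0,1\}^k$.*

**Proof.** Work with multilinear monomials in the variables $(-1)^{y_a}$. Let $V$ be the span of the monomials with fewer than $(w-D)/2$ variables from each group. Every atom of $\mathrm{Bin}(w,1/2)$ has mass at most $1/\sqrt w$, so
$$2^{-k}\dim V\ge\Big(\frac12-\frac{D+1}{2\sqrt w}\Big)^h\ge3^{-h}.$$
If the conclusion fails, some nonzero $R\in V$ vanishes wherever $Q\le0$. Then $\sum_{\mathbf y}R^2Q>0$.

However, every monomial of $R^2Q_\xi$ has fewer than $w$ variables from each group, whereas $\chi_\xi$ contains all $w$ variables of some group. By orthogonality, $\sum_{\mathbf y}R^2Q=0$. □

### 4.2. Locating the Test Point

From now until the end of Section 4, put
$$b=100r^2,\qquad h=2000r^3,\qquad\rho=(1+1/b)^{-1}.$$
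A *configuration* is a pair $(S,L)$ of disjoint subsets of $J$ such that $S\cup L$ is admissible, $|S|\le8rb$ and $|L|\le8b$. In particular $|S\cup L|<h$.

Let $P$ be a polynomial of degree at most $r$ in variables $(z_j)_{j\in J}$, and write $P(S)$ for its value at the indicator of $S$. Define
$$W(S)=\rho^{|S|}P(S),\qquad W_j(S)=\rho^{|S|}\big(P(S\cup\{j\})-P(S)\big),$$
$$\Phi(S,L)=W(S)^{8b-|L|}\prod_{j\in L}4W_j(S).$$
Thus $\Phi(S,L)$ is a polynomial of degree $8b$ in the values of $P$. Let $\Phi^*$ be the maximum of $|\Phi|$ over all configurations.

**Lemma 4.** *Let $s\in J$. Suppose that, for every admissible $S$, we have $P(S)\ge0$ if and only if $s\in S$. Then $\Phi^*>0$. Moreover, for every configuration with $|\Phi(S,L)|\ge\Phi^*/2$, the cell $s$ lies in the span of $S\cup L$ modulo 2.*

**Proof.** Let $M$ be the maximum of $|W|$ over all admissible sets. It is positive because $P(\emptyset)<0$. For a set $A$, let $A_\lambda$ be the random subset that keeps each element independently with probability $\lambda$.

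*Step 1: $\Phi^*\ge M^{8b}$.* Let $S$ attain $M$. The function $g(\lambda)=\mathbb E\,P(S_\lambda)$ is a polynomial of degree at most $r$. On $[0,1]$,
$$|g(\lambda)|\le M\,\mathbb E\,\rho^{-|S_\lambda|}=M(1+\lambda/b)^{|S|},$$
with equality at $\lambda=1$. The second inequality in (1) gives
$$6^r\ge\Big(\frac{1+1/b}{1+1/(2b)}\Big)^{|S|}\ge e^{|S|/(4b)}.$$
Hence $|S|\le8rb$. So $(S,\emptyset)$ is a configuration, and $|\Phi(S,\emptyset)|=M^{8b}$.

*Step 2: if $|L|=8b$, then $|\Phi(S,L)|<\Phi^*/2$.* Every $j\in L$ satisfies $|W_j(S)|\le M+M/\rho\le3M$. We claim that fewer than $2b$ of them satisfy $|W_j(S)|>M/16$.

Otherwise, there is a set $L'$ of $b$ such elements on which $W_j(S)$ has constant sign. The polynomial $g(\lambda)=\rho^{|S|}\,\mathbb E\,P(S\cup L'_\lambda)$ has degree at most $r$, and $|g|\le M\rho^{-b}\le eM$ on $[0,1]$. But
$$|g'(0)|=\Big|\sum_{j\in L'}W_j(S)\Big|>\frac{bM}{16}>2r^2eM,$$
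contradicting (1). The claim gives
$$|\Phi(S,L)|\le(12M)^{2b}(M/4)^{6b}<M^{8b}/2\le\Phi^*/2 .$$

*Step 3.* Let $|\Phi(S,L)|\ge\Phi^*/2$, so that $|L|<8b$ by Step 2. Suppose that $s$ is outside the span of $S\cup L$ modulo 2. Then $(S,L\cup\{s\})$ is a configuration, and $P(S)<0\le P(S\cup\{s\})$. It follows that $|W_s(S)|\ge|W(S)|$. Therefore
$$|\Phi(S,L\cup\{s\})|\ge4|\Phi(S,L)|\ge2\Phi^*,$$
which is impossible. □

The hypothesis of Lemma 4 concerns only signs, and the values of $P$ may be arbitrarily small. Its conclusion tolerates a factor of 2, so a moderate power of $\Phi$ can detect it.

### 4.3. The Lower Bound

**Theorem 1.** *There is an absolute constant $w_0$ such that the following holds for all $r\ge1$ and $w\ge\max(w_0,r^{40})$. Let $h=2000r^3$, and consider the targets $f_{v,S}$ with $S$ admissible.*

*(i) Under one feature map of dimension at most $w^{13}$, all these targets are homogeneous halfspaces with margin $\gamma=w^{-O(r^3)}$.*

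*(ii) Fix any $n\le2^{w^{1/4}}$ training inputs and any learner of label degree at most $r$. Its error on a uniform test input, averaged over uniform $v$ and $S$, is at least $\epsilon=w^{-3h^2}=w^{-O(r^6)}$.*

**Proof.** We have $k\le2000w^{43/40}$. The dimension of $\phi^{\otimes4}$ is $256k^{12}$, which is at most $w^{13}$ for large $w$. Lemma 2 now gives (i).

For (ii), condition on the learner's randomness and put $q=\lceil w^{1/4}\rceil$. The probability that the test input agrees with some training input in at least $q$ attributes is at most $n(k/B)^q\le1/2$. Fix a test input $\mathbf x$ for which this does not happen, and let $F$ be the learner's polynomial.

Fix all table bits except the $k$ bits $\mathbf y$ read by $\mathbf x$, so that $s_v(\mathbf x)=s(\mathbf y)$. Define
$$P_{\mathbf y}(z)=F\big(2z_{s_v(\mathbf x_1)}-1,\dots,2z_{s_v(\mathbf x_n)}-1\big).$$
This has degree at most $r$ in $z$, and the prediction for the target $f_{v,S}$ is $\operatorname{sign}P_{\mathbf y}(S)$. For fixed $S$, each training label is a function of fewer than $q$ bits of $\mathbf y$. Hence $P_{\mathbf y}(S)$ has degree at most $rq$ in $\mathbf y$.

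Call $\mathbf y$ *good* if the prediction at $\mathbf x$ is correct for every admissible $S$. For good $\mathbf y$, Lemma 4 applies to $P_{\mathbf y}$ with $s=s(\mathbf y)$.

For each configuration, fix a nonzero $\xi(S,L)\in\mathbb F_2^h$ orthogonal to $S\cup L$ modulo 2. Such a vector exists because $|S\cup L|<h$. There are at most $(2w)^{2h^2}$ configurations, so we can choose an even $p=O(r^6\log w)$ such that $2^p$ exceeds their number. Let $\Phi_{\mathbf y}$ be the function $\Phi$ built from $P_{\mathbf y}$, and set
$$Q(\mathbf y)=\sum_{(S,L)}\chi_{\xi(S,L)}(\mathbf y)\,\Phi_{\mathbf y}(S,L)^p .$$

Let $\mathbf y$ be good. By Lemma 4, every configuration with $|\Phi_{\mathbf y}|\ge\Phi^*_{\mathbf y}/2$ has $\chi_{\xi(S,L)}(\mathbf y)=1$. These configurations contribute at least $(\Phi_{\mathbf y}^*)^p$. By the choice of $p$, the others contribute less than $(\Phi_{\mathbf y}^*)^p$ in absolute value. Thus $Q(\mathbf y)>0$.

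Each $\Phi_{\mathbf y}(S,L)^p$ has degree in $\mathbf y$ at most
$$8b\,p\,rq=O(r^9w^{1/4}\log w)=O(w^{19/40}\log w).$$
This is at most $\sqrt w/10$ for $w\ge w_0$. By Lemma 3, at least a $3^{-h}$ fraction of the vectors $\mathbf y$ are not good, and each of these has an admissible $S$ on which the learner errs. The average error is therefore at least
$$\tfrac12\cdot3^{-h}\cdot(2w)^{-h^2}\ge w^{-3h^2}.\qquad\square$$

Averaging over the training inputs gives the same bound for an i.i.d. sample. So every such learner has a fixed target on which its expected error is at least $\epsilon$.

**Corollary 1.** *There is a constant $c>0$ such that, for every large $d$, there are $\gamma,\epsilon\in(0,1)$ and a distribution on the unit sphere of $\mathbb R^d$ with the following property. Every learner of label degree at most $d^c$ that achieves expected error below $\epsilon$ on all halfspaces of margin $\gamma$ needs more than*
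$$\big(d/(\gamma\epsilon)\big)^{d^c}$$
*examples. Hence the least label degree that permits sample complexity $\mathrm{poly}(d,1/\epsilon)$ for halfspaces is $d^{\Theta(1)}$.*

**Proof.** Take $w=\lfloor d^{1/13}\rfloor$ and $r=\lfloor w^{1/40}\rfloor$ in Theorem 1. Then $\log(d/(\gamma\epsilon))=O(w^{3/20}\log w)$, whereas the learner needs $\log_2n>w^{1/4}$. So $c=1/600$ works. Proposition 1 gives the upper bound. □

Three consequences are worth noting. First, for fixed $r$, the dimension, $1/\gamma$ and $1/\epsilon$ are all polynomial in $w$. An SVM with the quartic kernel then needs polynomially many examples, while degree $r$ needs more than $2^{w^{1/4}}$. Second, the training inputs are arbitrary, so choosing them in advance does not help. Third, the attention models of Section 3.1 need $d^{\Omega(1)}$ softmax heads, or $\Omega(\log d)$ linear layers, to learn halfspaces from polynomially many examples. This holds whatever their width, precision and token embedding.

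## 5. Combining Many Averages

When $r$ grows polynomially, the margin and error in Theorem 1 become exponentially small. The theorem also concerns a single polynomial. Both points can be improved for classifiers that use population averages with a safety margin, as in Definition 1.

**Definition 3.** An *averaging scheme* consists of similarities $K_1,\dots,K_m$ with values in $[-1,1]$, and a readout $H_{\mathbf x}:\mathbb R^m\to\{-1,1\}$ for each $\mathbf x$. None of these depends on the target. The scheme has *degree* $\Delta$ if each $H_{\mathbf x}$ is a Boolean function of the signs of polynomials whose degrees sum to at most $\Delta$.

For a target $f$, put $g_i(\mathbf x)=\mathbb E[f(\mathbf x')K_i(\mathbf x,\mathbf x')]$. The scheme is *$\eta$-correct at $\mathbf x$* if $H_{\mathbf x}(\mathbf g')=f(\mathbf x)$ whenever $\|\mathbf g'-\mathbf g(\mathbf x)\|_\infty\le\eta$.

Averages do carry the information needed for linear classification. The logistic risk depends on the labels only through $\mathbb E[\ell\,\phi(\mathbf x)]$; see Daniely & Feldman (2019) for a related use of this idea. The obstacle is the degree of the readout.

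**Theorem 2.** *Let $1\le t<h$ and $N=\binom ht$. There is a class of targets, with a common input distribution and feature map, that has margin $N^{-O(t)}$ and the following property. For every $\eta\in(0,1]$ and every averaging scheme with*
$$2\Delta\,\lceil\log_2(40Nm/\eta)\rceil<N,$$
*there is a target for which the scheme fails to be $\eta$-correct on a set of mass at least $N^{-O(h)}$.*

**Proof.** Use the construction of Section 3.2 with $w=(ChN)^3$, where $C$ is a large absolute integer.

*The targets.* List the $t$-subsets of $[h]$ as $I_1,\dots,I_N$. Call $c\in J$ *central* if all its coordinates are within $w^{2/3}$ of $w/2$. For central $c$ and $u\in[2N]$, let
$$S_{c,u}=\{c+(u-2a)\mathbf 1_{I_a}:a\in[N]\}\subseteq J .$$
As $u$ grows, these $N$ distinct cells slide along $N$ lines through $c$. We have $c\in S_{c,u}$ exactly when $u$ is even.

To bound the margin, write $z=s-c$ and $\pi_a(z)=\prod_{i\in I_a}z_i$, and choose $i_a\in I_a$. The equations
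$$z_i\Big(\sum_jz_j-tz_i\Big)=0\qquad(i\in[h])$$
define the union of the $N$ lines. Adding the equations $\pi_a(z)(z_{i_a}-u+2a)=0$, for $a\in[N]$, leaves exactly $S_{c,u}\cup\{c\}$. All these equations have integer coefficients. For odd $u$, add
$$\sum_a\frac{\pi_a(z)}{(u-2a)^t}=1,$$
which holds on $S_{c,u}$ and has residual 1 at $c$. The sum of squared residuals has degree at most $2t+2$ and satisfies the hypothesis of Lemma 1. This gives margin $N^{-O(t)}$.

*The averages are nearly polynomial in $u$.* Put $D=\lceil\log_2(40Nm/\eta)\rceil$. Fix $\mathbf x$ and one similarity $K$, and let $v$ be uniform. Define
$$T_j=\mathbb E_{\mathbf x'}\big[K(\mathbf x,\mathbf x')\mathbf 1\{s_v(\mathbf x')=j\}\big].$$
For the target $f_{v,S}$, the average equals $2\sum_{j\in S}T_j$ minus a quantity independent of $S$.

For uniform $\mathbf y\in\{0,1\}^k$ and $A\subseteq[k]$, let
$$p_j=\Pr[s(\mathbf y)=j],\qquad \varphi_A(j)=\mathbb E\big[(-1)^{\sum_{a\in A}y_a}\mid s(\mathbf y)=j\big].$$
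By symmetrization, $\varphi_A$ is a polynomial of degree at most $|A|$, bounded by 1 on $J$. The Fourier expansion of the indicator of a cell gives
$$T_j=p_j\sum_A\varphi_A(j)Z_A,\qquad Z_A=\mathbb E_{\mathbf x'}\big[K(\mathbf x,\mathbf x')(-1)^{\sum_{a\in A}v_a(x'_a)}\big].$$
Only pairs of inputs that agree on $A$ contribute to $\mathbb E_vZ_A^2$, so $\mathbb E_vZ_A^2\le B^{-|A|}$. Since $B=4k^2$,
$$\mathbb E_v\sum_{|A|>D}|Z_A|\le\sum_{i>D}(k/\sqrt B)^i=2^{-D}.$$
With probability at least $3/4$ over $v$, each of the $m$ similarities therefore has a polynomial $R$ of degree at most $D$ such that
$$|T_j-p_jR(j)|\le4m2^{-D}\le1\quad\text{for all }j\in J.\tag{2}$$

It remains to approximate the weights $p_j$. Fix a central $c$, and extend $\omega_a(\zeta)=p_{c+\zeta\mathbf 1_{I_a}}/p_c$ to complex $\zeta$ using the Gamma function. The derivative of the digamma function is $O(1/w)$ on the half-plane of real part at least $w/4$. So on the disc $|\zeta|\le4N$, the logarithmic derivative of $\omega_a$ is $O(tw^{-1/3})$. For large $C$, this gives $1/e\le|\omega_a|\le e$ on that disc. By Cauchy's estimates, the Taylor polynomial of degree $D$ approximates $\omega_a$ within $e2^{-D}$ for $|\zeta|\le2N$.

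Since $|T_j|\le1$, (2) gives $|p_cR(j)|\le2e$ for $j\in S_{c,u}$. Hence each of the $N$ terms $T_j$ is within $(4m+2e^2)2^{-D}\le20m2^{-D}$ of a polynomial in $u$ of degree at most $2D$. So there is a polynomial curve $\mathbf g'(u)$ of degree at most $2D$ that is within $40Nm2^{-D}\le\eta$ of the true averages, for every $u\in[2N]$.

*Alternation.* Take $c=s_v(\mathbf x)$. By Chebyshev's inequality it is central with probability at least $3/4$. So with probability at least $1/2$, it is central and (2) holds.

On this event, suppose that the scheme is $\eta$-correct at $\mathbf x$ for all $2N$ targets $f_{v,S_{c,u}}$. Then $H_{\mathbf x}(\mathbf g'(u))$ alternates as $u$ runs through $[2N]$. Compose the readout polynomials with $\mathbf g'$, and discard those that vanish identically. The others have at most $2D\Delta$ roots in total. Each of the $2N-1$ intervals $[u,u+1]$ contains a root, and each root lies in at most two of them. Thus $N\le2D\Delta$, contrary to the hypothesis.

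So some $u$ fails. Averaging over $\mathbf x$, $v$, central $c$ and $u$, the failure probability is at least $1/(4N|J|)=N^{-O(h)}$. □

Write $\gamma$ and $\epsilon$ for the margin and mass guaranteed by Theorem 2, and suppose that $m$ and $1/\eta$ are polynomial in $1/(\gamma\epsilon)$.

- For $t=2$, the margin is $h^{-O(1)}$, and the readout needs degree $\Omega(h/\log h)=\gamma^{-\Omega(1)}$.
- For $t=\lfloor h/2\rfloor$, we may take $\gamma=\epsilon=2^{-\Theta(h^2)}$, and the readout needs degree $2^{\Omega(\sqrt{\log(1/\gamma)})}$. This exceeds every power of $\log(1/\gamma)$.

## 6. Conclusion

A learned similarity can make the final classifier as simple as one comparison with one landmark. We have shown that the procedure that learns it cannot be equally simple. Whatever is done with the inputs, learning halfspaces from polynomially many examples requires polynomial degree in the labels.

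Several questions remain open. The exponent in Corollary 1 is far from the upper bound of 1. Our error levels tend to zero with the dimension, so we do not determine the degree needed for constant error. Finally, Theorem 1 does not in general cover choices made by comparing label-dependent quantities, such as cross-validation, and Theorem 2 allows comparisons only between polynomials in fixed averages.
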